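\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\PP}{\mathrm{P}}
\newcommand{\QQ}{\mathrm{Q}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tk}{\tilde{\kappa}}
\newcommand{\ks}{\kappa^{*}}
\DeclareMathOperator{\logit}{logit}

\begin{document}

\title[Largest Sensitivity Value]{On the Largest Sensitivity Value of Pair-Matched Observational Studies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The sensitivity value of an observational study depends on the test used to compute it. We ask how large it can be made, in distribution, by any analysis that is valid in Rosenbaum's model, when $I$ pairs are drawn independently from a fixed alternative with a positive effect. We find the sharp asymptotic envelope for every alternative whose optimal design sensitivity is finite, and for alternatives with normal-type tails. For $t$ and logistic errors the envelope is not normal and approaches its limit at rates $I^{-2/5}$ and $I^{-1/3}$. For $\mathrm{N}(\tau,1)$ differences it grows like $\exp(2\tau\sqrt{2\log I}-2\tau^2)$. In the finite case, an asymptotically stochastically largest sensitivity value exists if and only if a slow-variation condition holds, so in general a criterion must be chosen. Once a power or a truncated loss is chosen, knowing the alternative brings no asymptotic gain. One analysis, valid in finite samples, matches the oracle for every alternative with a smooth nondegenerate peak or normal-type tails. For the power criterion the smoothness requirement is sharp: a H\"older continuous second derivative suffices and a continuous one does not.
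\end{abstract}

\maketitle

\section{Introduction}

The sensitivity value $\Gamma^*$ of a matched observational study is the amount of hidden bias, in the model of Rosenbaum \cite{R02}, at which the evidence for a treatment effect stops being significant. Zhao \cite{Z} proposed to design a study so that $\Gamma^*$ is as large as possible in a stochastic sense. As a first step he proved that, for a fixed signed score statistic and $I$ pairs, $\ks=\Gamma^*/(1+\Gamma^*)$ is asymptotically normal at rate $I^{-1/2}$. His formula shows a conflict. Concentrating the scores on a few pairs raises the limit of $\ks$, but slows the approach to that limit.

For example, let the treated-minus-control differences be distributed as $t_2+0.8$. Among the ten statistics compared in \cite{Z}, the best has limit $0.811$, and narrower scores can bring the limit arbitrarily close to $0.834$. The best statistic must therefore change with $I$, and a theorem about a fixed statistic does not describe it. Table~\ref{tab:main} shows what we find for this and three other error distributions when every valid analysis is allowed.

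\begin{table}[ht]
\centering
\caption{The largest sensitivity value when a pair difference is $\tau>0$ plus a standard error variable. The envelope is the best limiting probability of coming within $x$ scale units of the centre; $z$ is the upper $\alpha$ normal quantile. Corollary~\ref{cor:rates} gives the centres and scale constants.}
\label{tab:main}
\begin{tabular}{lcccc}
\toprule
errors & limit or growth of $\Gamma^*$ & scale & envelope & attained by one $\Gamma^*$\\
\midrule
Laplace & $e^{2\tau}$ & $I^{-1/2}$ & $\Phi(x-z)$ & yes\\
$t_\nu$ & $\{(\tau+\sqrt{\nu+\tau^2})/\sqrt{\nu}\}^{\nu+1}$ & $I^{-2/5}$ & $\Phi(x^{5/4}-z)$ & no\\
logistic & $e^{2\tau}$ & $I^{-1/3}$ & $\Phi(x^{3/2}-z)$ & no\\
normal & $\exp(2\tau\sqrt{2\log I}-2\tau^2)$ & $(\log I)^{-1/2}$ & $\Phi(e^{x}-z)$ & no\\
\bottomrule
\end{tabular}
\end{table}

This paper answers three questions. How large can the sensitivity value be? Is there one sensitivity value that is stochastically largest? And how much is lost because the investigator does not know the distribution of the data? The third answer is the least expected. The optimal test typically uses a vanishing fraction of the pairs, which hold just enough information to reject, and one might expect to pay for finding them. For two infinite-dimensional classes of alternatives, which include the $t$, logistic and normal shifts, the asymptotic price is zero.

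Earlier work on the choice of statistic mostly concerns the limit of $\Gamma^*$, called the design sensitivity \cite{R04,R10}, or the Bahadur slope at a fixed $\Gamma$ below that limit \cite{R15}. Adaptive tests attain the best design sensitivity in a family of statistics \cite{R12,HP,F25}. The closest is the test of Howard and Pimentel \cite{HP}, which does so for all truncations of a score function and has infinite design sensitivity for normal errors. These results do not give the best rate, constant or distribution of $\Gamma^*$ among all tests. Planning samples were brought into sensitivity analysis by Heller, Rosenbaum and Small \cite{HRS}; see \cite{BDNS,YS} for recent developments.

A sensitivity value is also a lower confidence bound for the maximum of a regression function, a problem studied in econometrics \cite{CLR}. The rate $I^{-2/5}$ appears there in the local power of particular tests \cite{A15}, and optimizing one quantile of a one-sided bound is the criterion of \cite{AK}. Our use of a vanishing planning fraction follows the classical theory of adaptation \cite{B82}.

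Section~\ref{sec:review} sets up the model and Section~\ref{sec:def} defines efficiency. Section~\ref{sec:dist} answers the first two questions. Sections~\ref{sec:stat} and~\ref{sec:sub} answer the third, and Section~\ref{sec:disc} discusses limitations. Proofs are in the Appendix.

\section{Review: Sensitivity Analysis}\label{sec:review}

We summarize pair $i=1,\dots,I$ by a \emph{mark} $M_i$ and a \emph{sign} $B_i\in\{0,1\}$. Under the sharp null hypothesis of no effect, exchanging the treatments within a pair leaves the mark unchanged and flips the sign. In the leading example, $Y_i$ is the treated-minus-control difference, $M_i=|Y_i|$ and $B_i=1\{Y_i>0\}$. A mark may also contain covariates.

Write $\kappa=\Gamma/(1+\Gamma)$. The sharp null with hidden bias at most $\Gamma$ is the hypothesis
\[
H_\kappa:\quad\text{given the marks, the $B_i$ are independent with success probabilities in $[1-\kappa,\kappa]$.}
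\]
For scores $q_i\ge0$ that depend on the marks, the $p$-value upper bound $\overline p_\kappa$ is the upper tail probability of $\sum_iq_iB_i$ when the signs are i.i.d.\ Bernoulli$(\kappa)$ \cite[Chapter 4]{R02}. We always use the exact tail probability. For a fixed level $0<\alpha<1$, the transformed sensitivity value of this statistic is $\sup\{\kappa:\overline p_\kappa\le\alpha\}$, with $\sup\emptyset=0$. Put $z=\Phi^{-1}(1-\alpha)$.

Procedures are compared under a fixed alternative, where the $(M_i,B_i)$ are i.i.d. Let
\[
p(M)=\PP(B=1\mid M),\qquad G=p(M),\qquad \tk=\operatorname{ess\,sup}G .
\]
Throughout, the effect is positive in the sense that $G\ge1/2$ and $\tk>1/2$. In the leading example, let $Y$ have distribution $F$ and density $f$, and let $F^+$ be the distribution function of $|Y|$. Then
\[
p(y)=\frac{f(y)}{f(y)+f(-y)}=g(F^+(y)),
\]
where $g$ is the function on $[0,1]$ used in \cite[Section 5]{Z}. A positive shift of any symmetric unimodal density has a positive effect in our sense.

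\section{Definition of efficiency}\label{sec:def}

We compare all procedures that make the same guarantee as the usual one.

\begin{definition}
A \emph{valid sensitivity value} is a possibly randomized function $\ks\in[0,1]$ of the marks and signs such that $\PP(\ks\ge\kappa\mid M_1,\dots,M_I)\le\alpha$ for every $\kappa\in[1/2,1)$ and every distribution in $H_\kappa$. The \emph{envelope} $\beta_I(\kappa)$ is the supremum of $\PP(\ks\ge\kappa)$, under the alternative, over all valid sensitivity values.
\end{definition}

The supremum includes oracle procedures built with knowledge of the alternative. The least favorable member of $H_\kappa$ has success probabilities $G_i\wedge\kappa$. When $G<1$, the likelihood ratio of the alternative to this member increases with the signed score statistic with $q_i=(\logit G_i-\log\Gamma)_+$. This is a censored likelihood ratio of the kind introduced by Huber \cite{H65}. It discards every pair with $G_i\le\kappa$.

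The information in the remaining pairs is best measured on the variance-stabilizing scale $\theta(p)=2\arcsin\sqrt p$. Define
\begin{equation}\label{eq:D}
\Delta_\kappa=\{\theta(G)-\theta(\kappa)\}_+,\qquad D_I(\kappa)=\big(I\,\E\Delta_\kappa^2\big)^{1/2}.
\end{equation}
For $d>0$ and large $I$, let $\kappa_I(d)$ be the unique solution of $D_I(\kappa)=d$. It increases to $\tk$ with $I$. Note that $\ks\ge\kappa_I(d)$ is the same event as $D_I(\ks)\le d$.

\begin{definition}
Let $\alpha<\beta<1$ and $d=z+\Phi^{-1}(\beta)$. A sequence of valid sensitivity values is \emph{efficient at power $\beta$} if
\[
\liminf_{I\to\infty}\PP\{\ks\ge\kappa_I(d')\}\ge\beta\quad\text{for every }d'>d .
\]
It is \emph{stochastically largest} if it is efficient at every $\beta\in(\alpha,1)$.
\end{definition}

Theorem~\ref{thm:env} justifies these names. Since $D_I^2$ is proportional to $I$, it implies that no oracle can match an efficient procedure at power $\beta$ with a fixed fraction fewer pairs. Powers below $\alpha$ can be achieved without any data.

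\section{Distribution of the largest sensitivity value}\label{sec:dist}

\subsection{Asymptotic envelope}

\begin{assumption}\label{as:neg}
For every $\eta>0$, $\E[\Delta_\kappa^2\,1\{\Delta_\kappa>\eta\sqrt{1-\kappa}\}]/\E\Delta_\kappa^2\to0$ as $\kappa\uparrow\tk$.
\end{assumption}

This holds automatically if $\tk<1$, because $\Delta_\kappa\le\theta(\tk)-\theta(\kappa)\to0$. It also holds for the normal-type tails defined in Section~\ref{sec:stat}.

\begin{theorem}\label{thm:env}
Under Assumption~\ref{as:neg},
\[
\sup_{1/2\le\kappa<1}\big|\beta_I(\kappa)-\Phi\{D_I(\kappa)-z\}\big|\to0 .
\]
The signed score statistic with scores $\{\theta(G_i)-\theta(\kappa_I(d))\}_+$ is efficient at power $\Phi(d-z)$.
\end{theorem}

In particular, $\tk/(1-\tk)$ is the optimal design sensitivity. The shape of the envelope is decided by the upper tail of $G$, as in extreme value theory.

\begin{corollary}\label{cor:rates}
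\textup{(a)} Suppose $\tk<1$ and $\PP(G\ge\tk-t)\sim Ct^a$ as $t\downarrow0$, with $C>0$ and $a\ge0$. Then for $x>0$,
\[
\beta_I(\tk-xt_I)\to\Phi\big(x^{1+a/2}-z\big),\qquad
t_I=\Big\{\frac{(a+1)(a+2)\,\tk(1-\tk)}{2CI}\Big\}^{1/(a+2)} .
\]
\textup{(b)} Suppose $Y\sim\mathrm N(\tau,1)$ with $\tau>0$, and $M=|Y|$. Put $L=\sqrt{2\log I}$. For real $x$, the envelope at
\[
\log\Gamma=2\tau L-2\tau^2+\frac{2\tau}{L}\log\frac{8\tau^2}{\sqrt{2\pi}\,L^3}-\frac{4\tau x}{L}
\]
converges to $\Phi(e^x-z)$. Hence the envelope at $\Gamma=c\exp(2\tau L-2\tau^2)$ tends to $1$ if $0<c<1$ and to $\alpha$ if $c>1$.
\end{corollary}

The first three rows of Table~\ref{tab:main} follow from the form of $\ell(y)=\log\{f(y)/f(-y)\}$. Laplace errors give $\ell(y)=2\min(y,\tau)$, so $a=0$. For $t_\nu$ errors,
\[
\ell(y)=(\nu+1)\operatorname{artanh}\frac{2\tau y}{\nu+\tau^2+y^2}
\]
has a nondegenerate maximum at $y=\sqrt{\nu+\tau^2}$, so $a=1/2$. For logistic errors, $\ell(y)=2\tau+2\log\{(1+ve^{-\tau})/(1+ve^{\tau})\}$ with $v=e^{-y}$. Both $\ell$ and $1-F^+$ are analytic in $v$ with nonzero derivative at $v=0$. Thus $g$ is analytic at its maximizer $u=1$, with $g'(1)>0$, and $a=1$.

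\subsection{Existence of a stochastically largest value}

Each point of the envelope is attained, but by a different statistic. A single sensitivity value must have rejection regions that are nested in $\Gamma$. The next theorem says exactly when this constraint costs nothing.

\begin{theorem}\label{thm:dich}
\textup{(a)} Suppose $\tk<1$. A stochastically largest sequence of sensitivity values exists if and only if
\begin{equation}\label{eq:sv}
\frac{\PP(G\ge\tk-2t)}{\PP(G\ge\tk-t)}\to1\quad\text{as }t\downarrow0 .
\end{equation}
When it exists, it can be obtained from signed score statistics.

\textup{(b)} In Corollary~\ref{cor:rates}(a) with $a>0$, and in Corollary~\ref{cor:rates}(b), no sequence of valid sensitivity values is efficient at two different powers.
\end{theorem}

Condition \eqref{eq:sv} says that $G$ has, in effect, a plateau at its maximum. Otherwise, maximizing the sensitivity value in the stochastic order is impossible even for an oracle. An investigator must choose a power, or a loss that weighs different quantiles against each other.

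\section{Selecting test statistics}\label{sec:stat}

We now suppose that the alternative is unknown. Set aside the first $n=\lceil I/\log I\rceil$ pairs as a planning sample, and use them to form an estimate $\hat p$ with values in $[1/2,1]$. For $i>n$ put $\hat G_i=\hat p(M_i)$, and let
\[
\hat D(\kappa)^2=\sum_{i>n}\{\theta(\hat G_i)-\theta(\kappa)\}_+^2,\qquad
\hat\kappa(d)=\min\{\kappa\ge1/2:\hat D(\kappa)\le d\}.
\]

\emph{Procedure A, for a power $\beta$.} Put $d=z+\Phi^{-1}(\beta)$. Report the sensitivity value of the signed score statistic on the pairs $i>n$, with $q_i=\{\theta(\hat G_i)-\theta(\hat\kappa(d))\}_+$.

\emph{Procedure B, for a truncated loss $\rho$.} Here $\rho:[0,\infty)\to[0,1]$ is continuous, nondecreasing, and equal to $1$ on $[d_0,\infty)$ for some positive integer $d_0$. Let $W=\{i>n:\hat G_i>\hat\kappa(d_0)\}$. Holding the marks and the planning sample fixed, consider valid sensitivity values that use only the signs in $W$ and take values in $\{0\}\cup\{\hat\kappa(j/I):j=0,\dots,d_0I\}$. Among them, choose one that minimizes the expectation of $\rho(\hat D(\ks))$ under independent Bernoulli$(\hat G_i)$ signs. This is a finite linear program, because validity need only be checked at the grid values $\kappa$ and at the vertices of $[1-\kappa,\kappa]^W$.

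Both procedures are valid for every $I$ and every $\hat p$. Indeed, under $H_\kappa$ the signs with $i>n$ still obey $H_\kappa$ after conditioning on the planning sample. For optimality we need $\hat p$ to be accurate on the pairs that matter: for every $d>0$,
\begin{equation}\label{eq:L}
I\int\{\theta(\hat p)-\theta(p)\}^2\,1\{\hat p\vee p>\kappa_I(d)\}\,d\PP_M\to0\quad\text{in probability,}
\end{equation}
where $\PP_M$ is the distribution of a mark.

\begin{proposition}\label{prop:transfer}
Suppose Assumption~\ref{as:neg} and \eqref{eq:L} hold. Then Procedure A is efficient at power $\beta$, and the value $\ks_{\mathrm B}$ of Procedure B satisfies
\begin{equation}\label{eq:oracle}
\E\rho\{D_I(\ks_{\mathrm B})\}-\inf_{\ks\ \mathrm{valid}}\E\rho\{D_I(\ks)\}\to0 .
\end{equation}
\end{proposition}

Condition \eqref{eq:L} is demanding. It asks a small planning sample to determine $p$ near its maximum more precisely than all the pairs located there could. The information must come from pairs that the optimal test discards. In the leading example this is possible for two types of alternative.

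\begin{itemize}
\item \emph{Smooth nondegenerate peak.} The function $g$ is continuous on $[0,1]$, with a unique maximizer $u_0$ and $g(u_0)<1$. Near $u_0$ it has a H\"older continuous second derivative, with any positive exponent. Either $0<u_0<1$ and $g''(u_0)<0$, or $u_0=1$ and $g'(1)>0$.
\item \emph{Normal-type tails.} The function $\ell(y)=\log\{f(y)/f(-y)\}$ is bounded on bounded sets. With $h(y)=f(y)+f(-y)$, there is $c>0$ such that for all large $y$,
\[
c\le\ell'(y)\le1/c,\qquad|\ell''(y)|\le1/c,\qquad cy\le-(\log h)'(y)\le y/c .
\]
\end{itemize}

Positive shifts of the $t$ and logistic distributions, at any scale, are of the first type. Positive shifts of normal distributions are of the second.

\begin{theorem}\label{thm:adapt}
Let $M=|Y|$. There is one estimator $\hat p$ such that Assumption~\ref{as:neg} and \eqref{eq:L} hold for every alternative with a smooth nondegenerate peak or normal-type tails. With this estimator, for all such alternatives, Procedure A is efficient at power $\beta$ and Procedure B satisfies \eqref{eq:oracle}.
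\end{theorem}

The estimator is not told the type of the alternative, its smoothness, or whether the optimal design sensitivity is finite. The sensitivity value still has the oracle's rate and constant. This differs from nonparametric testing in the minimax sense, where an unknown location or scale costs a logarithmic factor \cite{DS}.

The H\"older condition cannot be dropped. Let $|Y|$ be uniform on $[0,1]$. Let $\mathcal G$ be the set of $g\in C^2[0,1]$ with values in $(1/2,1)$ and a unique maximizer $u_0$, which is interior and has $g''(u_0)<0$. This is an open subset of $C^2[0,1]$.

\begin{theorem}\label{thm:sharp}
Fix $\beta\in(\alpha,1)$. Suppose a sequence of valid sensitivity values is efficient at power $\beta$ on a dense subset of $\mathcal G$. Then for all $g$ in a residual subset of $\mathcal G$,
\[
\liminf_{I\to\infty}\PP\{D_I(\ks)\le K\}\le\alpha\quad\text{for every }K<\infty .
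\]
In particular, no sequence is efficient at power $\beta$ for every $g\in\mathcal G$.
\end{theorem}

So exact efficiency for smooth peaks forces a loss in the rate, along a subsequence, for some peaks that are only twice continuously differentiable. The proof is in the spirit of the constrained risk inequality of Brown and Low \cite{BL}.

\section{Selecting subpopulations}\label{sec:sub}

Theorems~\ref{thm:env} and~\ref{thm:dich}(a) and Proposition~\ref{prop:transfer} hold for arbitrary marks. When the mark contains covariates, choosing a statistic and choosing a subpopulation are one problem. The pairs to retain are those with $G_i>\kappa_I(d)$, a set that shrinks as $I$ grows. This is the general form of the two-group transition studied in \cite[Section 6]{Z}.

\begin{corollary}\label{cor:cov}
Let the marks have a density on $[0,1]^m$ that is bounded away from $0$ and $\infty$. Let $p$ be H\"older smooth of a known order $s>2$, with $\tk<1$ and a unique maximizer, which is interior and has a negative definite Hessian. Then $\tk-\kappa_I(d)\asymp I^{-2/(m+4)}$, and no stochastically largest sensitivity value exists. With a spline estimator $\hat p$, Procedure A is efficient at power $\beta$ and Procedure B satisfies \eqref{eq:oracle}.
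\end{corollary}

More covariates slow the oracle's convergence. They do not add an asymptotic cost of searching, and the sufficient condition $s>2$ is the same in every dimension.

\section{Discussion}\label{sec:disc}

The design sensitivity depends only on the upper endpoint of the distribution of $G$. The attainable sensitivity value depends on the mass near that endpoint, through the single function $D_I$. Corollary~\ref{cor:rates}(b) shows why the distinction matters: with normal errors the optimal design sensitivity is infinite, but the sensitivity value that can be reached grows more slowly than any power of $I$.

Our validity statements are exact, but our optimality statements are asymptotic for a fixed alternative, and convergence may be slow. The estimator in Theorem~\ref{thm:adapt} and the linear program in Procedure B show what is attainable; they are not designed for fast computation. Theorem~\ref{thm:adapt} does not cover plateaus, such as the Laplace shift. Assumption~\ref{as:neg} excludes alternatives with $\PP(G=1)>0$, such as shifts of bounded errors. Finally, \eqref{eq:oracle} shows that the oracle risk is attained without giving it in closed form. Finding that form, and treating matched sets with several controls, remain open here.

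\appendix
\section{Proofs}

\subsection{Two tools}

The Hellinger affinity of Bernoulli$(p)$ and Bernoulli$(p')$ is $\cos[\{\theta(p)-\theta(p')\}/2]$. Squared total variation distance is at most one minus the squared affinity. So product Bernoulli laws satisfy
\begin{equation}\label{eq:tv}
\mathrm{TV}(\PP_p,\PP_{p'})^2\le\tfrac14\sum_i\{\theta(p_i)-\theta(p_i')\}^2 .
\end{equation}

\begin{lemma}\label{lem:lan}
For each $I$, let $\kappa\in[1/2,1)$ and $p_1,\dots,p_I\in[1/2,1]$ be functions of a random element $\omega$. Given $\omega$, let the signs be independent, with success probabilities $p_i$ under $\PP$ and $p_i\wedge\kappa$ under $\QQ$. Put $\Delta_i=\{\theta(p_i)-\theta(\kappa)\}_+$. Suppose that, in probability,
\begin{equation}\label{eq:arr}
\sum_i\Delta_i^2\to d^2>0,\qquad\sum_i\Delta_i^2\,1\{\Delta_i>\eta\sqrt{1-\kappa}\}\to0\quad\text{for every }\eta>0 .
\end{equation}
Let $C_I$ be the event that $\overline p_\kappa\le\alpha$ for the scores $\Delta_i$. Then $\PP(C_I)\to\Phi(d-z)$. Any tests $\phi_I$ with $\E_\QQ\phi_I\le\alpha$ satisfy $\limsup\E_\PP\phi_I\le\Phi(d-z)$. If in addition $\E_\PP\phi_I\to\Phi(d-z)$, then $\E_\PP|\phi_I-1_{C_I}|\to0$.
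\end{lemma}

\begin{proof}
Choose $\eta_I\to0$ so slowly that \eqref{eq:arr} holds with $\eta=\eta_I$. Replace $p_i$ by $\kappa$ whenever $\Delta_i>\eta_I\sqrt{1-\kappa}$, and write $p_i'$, $\Delta_i'$ and $\PP'$ for the results. By \eqref{eq:tv}, $\mathrm{TV}(\PP,\PP')\to0$.

Let $\sigma^2=\kappa(1-\kappa)$, $X_i=(B_i-\kappa)/\sigma$ and $a_i=(p_i'-\kappa)_+/\sigma$. Then $\Lambda=d\PP'/d\QQ=\prod_i(1+a_iX_i)$. Since $dp/d\theta=\sqrt{p(1-p)}=(\sin\theta)/2$, we have $a_i=\Delta_i'\{1+O(\eta_I)\}$ uniformly in $i$. Also $|X_i|\le(1-\kappa)^{-1/2}$, so $\max_i|a_iX_i|=O(\eta_I)$.

Under $\QQ$ and given $\omega$, the $X_i$ with $\Delta_i>0$ are independent with mean $0$ and variance $1$. Chebyshev's inequality gives $\sum a_i^2X_i^2\to d^2$ and $\sum(a_i-\Delta_i)X_i\to0$ in probability. Lindeberg's theorem and a Taylor expansion now give
\[
S=d^{-1}\sum_i\Delta_iX_i\Rightarrow\mathrm N(0,1),\qquad\log\Lambda=dS-d^2/2+o_\QQ(1).
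\]
The first limit also holds conditionally on $\omega$, in probability. Hence $C_I$ and $\{S>z\}$ differ on an event of vanishing $\QQ$-probability. By Le Cam's first and third lemmas \cite[Chapter 6]{vdV}, $\PP'$ is contiguous to $\QQ$ and $S\Rightarrow\mathrm N(d,1)$ under $\PP'$. Both statements pass to $\PP$, so $\PP(C_I)\to\Phi(d-z)$.

Put $\lambda=\exp(dz-d^2/2)$. The $\Lambda$ are uniformly integrable and $\QQ(C_I)\to\alpha$. Therefore
\begin{align*}
\E_\QQ\big[|1_{C_I}-\phi_I|\,|\Lambda-\lambda|\big]
&=\E_\QQ\big[(1_{C_I}-\phi_I)(\Lambda-\lambda)\big]+o(1)\\
&\le\Phi(d-z)-\E_\PP\phi_I+o(1).
\end{align*}
This proves the power bound. If the bound is attained, the left side tends to zero. The limit law of $\Lambda$ has no atom, so $\phi_I-1_{C_I}\to0$ in $\QQ$-probability, and hence in $\PP$-probability.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:env}}

Take $\kappa=\kappa_I(d_I)$ with $d_I\to d>0$. Let $\omega$ be the marks and $p_i=G_i$. By Assumption~\ref{as:neg}, the second sum in \eqref{eq:arr} has expectation tending to zero. The remaining terms of the first sum have total mean $d^2+o(1)$ and variance at most $\eta^2d_I^2$. As $\eta$ is arbitrary, \eqref{eq:arr} holds.

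Since $G_i\ge1/2$, the law $\QQ$ belongs to $H_\kappa$. So Lemma~\ref{lem:lan} applies to the test $\{\ks\ge\kappa\}$ for any valid $\ks$. It gives $\beta_I(\kappa_I(d))\to\Phi(d-z)$, with attainment by the stated scores. The functions $\beta_I$ and $\Phi(D_I-z)$ are nonincreasing with values in $[\alpha,1]$, so convergence at every $d>0$ implies uniform convergence. \qed

\medskip
We record two consequences. First, if $\ks$ is efficient at power $\Phi(d-z)$, a diagonal argument gives $d_I\downarrow d$ with $\PP\{\ks\ge\kappa_I(d_I)\}\to\Phi(d-z)$. By Lemma~\ref{lem:lan},
\begin{equation}\label{eq:unique}
\PP\big(\{\ks\ge\kappa_I(d_I)\}\,\triangle\,C_I\big)\to0,
\end{equation}
where $C_I$ is the rejection event of the oracle scores at $\kappa_I(d_I)$.

Second, fix $d<d'$ and write $\kappa=\kappa_I(d)$, $\kappa'=\kappa_I(d')$. If $\theta(\kappa)-\theta(\kappa')>\eta\sqrt{1-\kappa'}$, then the ratio in Assumption~\ref{as:neg} at $\kappa'$ is at least $(d/d')^2$. This cannot happen for large $I$. Because $\sqrt{1-\kappa}=\cos\{\theta(\kappa)/2\}$, it follows that
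\begin{equation}\label{eq:ratio}
\{1-\kappa_I(d)\}/\{1-\kappa_I(d')\}\to1 .
\end{equation}

\subsection{Proof of Corollary~\ref{cor:rates}}

For (a), use $\theta'(\tk)^2=1/\{\tk(1-\tk)\}$ and
\[
\E(G-\tk+t)_+^2=2\int_0^t(t-v)\PP(G\ge\tk-v)\,dv\sim\frac{2Ct^{a+2}}{(a+1)(a+2)} .
\]
These give $D_I(\tk-xt_I)^2\to x^{a+2}$.

For (b), first consider any alternative with normal-type tails. For $\kappa$ near $1$, define $y_0$ by $\ell(y_0)=\logit\kappa$, so that $G>\kappa$ exactly when $M>y_0$. Since $d\theta/d\ell=\sqrt{p(1-p)}$, at $M=y_0+v$ with $v>0$ we have
\[
\Delta_\kappa\asymp\sqrt{1-\kappa}\,\min(v,1),\qquad
e^{-(y_0v+v^2)/c}\le\frac{h(y_0+v)}{h(y_0)}\le e^{-cy_0v}.
\]
Therefore
\begin{equation}\label{eq:tail}
\E\Delta_\kappa^2\asymp(1-\kappa)h(y_0)/y_0^3 .
\end{equation}
The event $\Delta_\kappa>\eta\sqrt{1-\kappa}$ requires $v$ to exceed a positive constant. Its relative contribution to \eqref{eq:tail} is exponentially small in $y_0$, which proves Assumption~\ref{as:neg}.

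For $\mathrm N(\tau,1)$, $\ell(y)=2\tau y$ and $\kappa(1-\kappa)h(y_0)\sim\Phi'(y_0+\tau)$. The substitution $v=w/y_0$ and dominated convergence give
\[
D_I(\kappa)^2\sim I\,\frac{4\tau^2\Phi'(y_0+\tau)}{y_0^3}\int_0^\infty w^2e^{-w}\,dw=\frac{8\tau^2I\,\Phi'(y_0+\tau)}{y_0^3}.
\]
At the stated value of $\log\Gamma=2\tau y_0$, this converges to $e^{2x}$. The last claim follows by monotonicity. \qed

\subsection{Proof of Theorem~\ref{thm:dich}}

Suppose $\tk<1$. Put $V=\theta(\tk)-\theta(G)$, and index a level $\kappa$ by $t=\theta(\tk)-\theta(\kappa)$. The function $N(t)=\{\E(t-V)_+^2\}^{1/2}$ is convex and strictly increasing, with $N(0)=0$ and $N'(t)=\E(t-V)_+/N(t)$ for $t>0$. We have $D_I=\sqrt I\,N(t)$. Condition \eqref{eq:sv} is equivalent to slow variation of the monotone function $\PP(V\le t)$ at $0$.

Let $t$ and $t'$ index $\kappa=\kappa_I(d)$ and $\kappa'=\kappa_I(d')$. Define
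\[
S(t,t')=\frac{\sum_i(t-V_i)_+(B_i-\kappa')}{d\sqrt{\kappa'(1-\kappa')}} .
\]
This statistic uses the scores designed for $\kappa$ to test $H_{\kappa'}$. Its summands are i.i.d.\ and uniformly $o(1)$, and $G_i\to\tk$ uniformly over the pairs with positive score. So the exact critical value tends to $z$ in probability, and Lindeberg's theorem applies under the alternative.

For $d<d'$, the variables $S(t,t)$ and $S(t',t')$ have means tending to $d$ and $d'$, variances tending to $1$, and covariance $r_I+o(1)$, where
\begin{equation}\label{eq:r}
r_I=\frac{\E(t-V)_+(t'-V)}{N(t)N(t')}=\frac{N(t)+(t'-t)N'(t)}{N(t')}\in[0,1].
\end{equation}
They are jointly asymptotically normal along any subsequence on which $r_I$ converges.

Suppose a valid $\ks$ attains the envelope at both levels. By Lemma~\ref{lem:lan}, the nested events $\{\ks\ge\kappa\}\subset\{\ks\ge\kappa'\}$ are asymptotically equal to $\{S(t,t)>z\}$ and $\{S(t',t')>z\}$. Hence $\PP\{S(t,t)>z,\ S(t',t')\le z\}\to0$. A nondegenerate bivariate normal law gives this quadrant positive mass, so
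\begin{equation}\label{eq:r1}
r_I\to1 .
\end{equation}
The same argument applies if $d$ and $d'$ are replaced by sequences converging to them.

\emph{Necessity in (a).} A stochastically largest sequence attains the envelope at every $d$. Take $d=1$, $d'=5$ and $x=I^{-1/2}$, and let $T=N^{-1}$, which is concave. Then \eqref{eq:r} and \eqref{eq:r1} say that
\[
\frac{T(5x)-T(x)}{4xT'(x)}\to1 .
\]
Since $T'$ is nonincreasing, $T'(4x)/T'(x)\to1$ along this sequence. Consecutive values of $x$ have ratio tending to one, so $T'$ is slowly varying at $0$. By Karamata's theorem, $T$, and hence $N$, is regularly varying with index $1$ \cite[Section 1.5]{BGT}. Now
\[
N(t)^2=2\int_0^t\!\int_0^w\PP(V\le v)\,dv\,dw .
\]
The monotone density theorem \cite[Section 1.7]{BGT} says that a function $U$ that is regularly varying with index $b>0$ and has a monotone derivative satisfies $tU'(t)\sim bU(t)$. Applying it twice gives $\PP(V\le t)\sim N(t)^2/t^2$, which is slowly varying.

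\emph{Sufficiency in (a).} Under \eqref{eq:sv}, Karamata's theorem gives $\E(t-V)_+\sim t\PP(V\le t)$ and $N(t)^2\sim t^2\PP(V\le t)$. So $tN'(t)/N(t)\to1$ and $t'/t\to d'/d$. Use the scores for $d=1$. For any $d'>0$, the mean of $S(t,t')$ is
\[
\sqrt I\{N(t)+(t'-t)N'(t)\}+o\big(\sqrt I\,tN'(t)\big)\to d',
\]
and its variance tends to $1$. Hence $\PP\{\ks\ge\kappa_I(d')\}\to\Phi(d'-z)$ for every $d'$.

\emph{Part (b).} Efficiency at two powers implies \eqref{eq:r1}, by \eqref{eq:unique}. Let $\lambda=d'/d>1$. In Corollary~\ref{cor:rates}(a), with $b=1+a/2>1$, formula \eqref{eq:r} gives
\[
r_I\to\{1+b(\lambda^{1/b}-1)\}/\lambda<1,
\]
a contradiction.

In the normal case, consider the two statistics $S$ of Lemma~\ref{lem:lan}. The substitution in the proof of Corollary~\ref{cor:rates}(b) shows that their scores are asymptotically proportional to $w_+$ and $(w+2\log\lambda)_+$, under the weight $e^{-w}dw$. The fourth moments of their summands add up to $O(y_0^{-2})$. By \eqref{eq:ratio} and Lyapunov's theorem they are jointly asymptotically normal, with means $d$ and $d'$, unit variances, and correlation $(1+\log\lambda)/\lambda<1$. This again contradicts nesting. \qed

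\subsection{Proof of Proposition~\ref{prop:transfer}}

Let $\omega$ consist of all the marks and the planning signs. Put
\[
e_i=|\theta(\hat G_i)-\theta(G_i)|,\qquad R(d)=\sum_{i>n}e_i^2\,1\{\hat G_i\vee G_i>\kappa_I(d)\}.
\]
By \eqref{eq:L} and Markov's inequality, $R(d)\to0$ in probability. The triangle inequality, \eqref{eq:arr} for the oracle scores, and $n/I\to0$ then give $\hat D(\kappa_I(d))\to d$ in probability for every $d>0$. Consequently, for $0<\eta<d$, with probability tending to one,
\begin{equation}\label{eq:sand}
\kappa_I(d+\eta)\le\hat\kappa(d)\le\kappa_I(d-\eta),\qquad\hat D(\hat\kappa(d))=d .
\end{equation}
Both $\hat D$ and $D_I$ are monotone, and $\rho$ is continuous and eventually constant. So also
\begin{equation}\label{eq:unif}
\sup_\kappa|\rho(\hat D(\kappa))-\rho(D_I(\kappa))|\to0\quad\text{in probability.}
\end{equation}

\emph{Procedure A.} Let $\Delta_i$ be the oracle scores at $\kappa_I(d+1)$. With probability tending to one, $\sum q_i^2=d^2$, and every pair with $q_i>0$ has $\hat G_i>\kappa_I(d+1)$ and $q_i\le\Delta_i+e_i$. In that case, for every $x>0$,
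\[
\sum_iq_i^2\,1\{q_i>x\}\le4\sum_i\Delta_i^2\,1\{\Delta_i>x/2\}+4R(d+1).
\]
By \eqref{eq:ratio} and \eqref{eq:sand}, the scores $q_i$ therefore satisfy \eqref{eq:arr} at $\kappa=\hat\kappa(d)$.

If the signs with $i>n$ had success probabilities $\hat G_i$, Lemma~\ref{lem:lan} would give $\PP\{\ks\ge\hat\kappa(d)\}\to\beta$. The procedure uses only the pairs with $q_i>0$. By \eqref{eq:tv}, replacing $\hat G_i$ by $G_i$ on these pairs changes conditional probabilities by at most $R(d+1)^{1/2}$. So the same limit holds under the alternative, and efficiency follows from \eqref{eq:sand}.

\emph{Procedure B.} Let $\kappa^\circ$ be any valid sensitivity value. Fix $\omega$ and put $\kappa_0=\hat\kappa(d_0)$. Build a competitor as follows. Replace each sign outside $W$, including the planning signs, by an independent Bernoulli$(G_i\wedge\kappa_0)$ draw, and compute $\kappa^\circ$ from the result. Report $0$ if it is below $\kappa_0$, and otherwise round it down to the grid.

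For $\kappa\ge\kappa_0$, the simulated success probabilities lie in $[1-\kappa,\kappa]$, so the competitor is valid at $\kappa$. Validity at smaller $\kappa$ follows from $H_\kappa\subset H_{\kappa_0}$. The competitor is thus feasible in the linear program.

Suppose the signs in $W$ have success probabilities $\hat G_i$. The input to $\kappa^\circ$ then has success probabilities $p_i'$, equal to $\hat G_i$ on $W$ and to $G_i\wedge\kappa_0$ elsewhere. With probability tending to one,
\[
\sum_{i=1}^I\{\theta(p_i')-\theta(G_i)\}^2\le R(d_0+1)+\sum_{i\le n}\{\theta(G_i)-\theta(\kappa_I(d_0+1))\}_+^2 .
\]
The last sum has expectation $(d_0+1)^2n/I\to0$. Rounding increases $\hat D$ by at most $1/I$, and values below $\kappa_0$ already have loss $1$. By \eqref{eq:tv} and \eqref{eq:unif}, the value of the linear program is at most
\[
\E[\rho(D_I(\kappa^\circ))\mid M_1,\dots,M_I]+o_p(1),
\]
where the remainder is bounded and does not depend on $\kappa^\circ$. The same two facts show that this value equals $\E[\rho(D_I(\ks_{\mathrm B}))\mid\omega]+o_p(1)$. Take expectations, and then the infimum over $\kappa^\circ$. Since $\ks_{\mathrm B}$ is itself valid, \eqref{eq:oracle} follows. \qed

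\subsection{Proof of Theorem~\ref{thm:adapt}}

Assumption~\ref{as:neg} is automatic for a smooth peak, and was checked for normal-type tails after \eqref{eq:tail}. It remains to construct $\hat p$ and verify \eqref{eq:L}.

\emph{Step 1: the estimator.} For distributions on the line, put
\[
\mathrm{dist}(F,F')=\sup_K\big|\sqrt{F(K)}-\sqrt{F'(K)}\big|,
\]
the supremum being over intervals $K$. Convergence in this metric is uniform convergence of distribution functions. Let $F_n$ be the empirical distribution of the planning differences, and let $\delta=(\log n)/\sqrt n$. The relative Vapnik--Chervonenkis inequalities \cite[Theorem 5.1]{BBL} give
\[
\sup_K\frac{|F_n(K)-F(K)|}{\sqrt{F_n(K)\vee F(K)}}=O_p\big(\sqrt{(\log n)/n}\big).
\]
Hence $\mathrm{dist}(F_n,F)\le\delta$ with probability tending to one.

Define two countable families of classes of continuous distributions. Here $k\ge2$ is an integer and $J\subset[0,1]$ is a closed interval with rational endpoints.
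\begin{itemize}
\item $\mathcal A(J,k)$: a version of $g$ takes values in $[1/2,1-1/k]$ and has $C^{2+1/k}(J)$ norm at most $k$. Moreover $g(u)\le\max_Jg-1/k$ whenever $u$ is at distance less than $1/k$ from $[0,1]\setminus J$.
\item $\mathcal B(k)$: a version of $\ell=\logit p$ takes values in $[0,k^2]$ on $(0,k]$. On $[k,\infty)$ its derivative is $k$-Lipschitz with values in $[1/k,k]$.
\end{itemize}
An alternative with a smooth nondegenerate peak lies in some $\mathcal A(J,k)$. It lies in no $\mathcal B(k)$ if its support is unbounded. To make the two families disjoint in all cases, we add to the definition of $\mathcal B(k)$ the requirement $\PP(|Y|\ge y)\ge e^{-ky^2}$ for $y\ge k$. An alternative with normal-type tails lies in $\mathcal B(k)$ for large $k$, and in no $\mathcal A(J,k)$.

Each class is closed among continuous distributions. To see this, let $F_j\to F$ within one class. For $\mathcal A(J,k)$, the identity $\int_0^{F^+(y)}g=F((0,y])$ shows that $g_j\to g$ weakly. By the Arzel\`a--Ascoli theorem the convergence is uniform on $J$, and all the defining inequalities persist. For $\mathcal B(k)$, a subsequence of $\ell_j$ converges locally uniformly on $[k,\infty)$. The identity $F_j(dy)=e^{\ell_j(y)}F_j(-dy)$, the bounds on $(0,k]$, and the tail bound all pass to the limit.

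List the classes in a fixed order, and fix a countable dense subset of each. Choose the first class whose dense subset has a member within $2\delta$ of $F_n$, and let $\hat F$ be the first such member. Let $\hat p$ be its sign probability function, in the version specified by the class. If there is no such member, put $\hat p=1/2$. Enumerating closed classes in this way is a device from \cite{DP}.

The true $F$ has positive distance from the finitely many classes that precede the first class containing it. So, with probability tending to one, $F$ and $\hat F$ lie in that same class and
\begin{equation}\label{eq:close}
\mathrm{dist}(\hat F,F)\le3\delta,\qquad\delta^2\asymp(\log I)^3/I .
\end{equation}
The rest of the argument is deterministic. Constants may depend on $F$ and $d$.

\emph{Step 2: a smooth peak.} Let $F,\hat F\in\mathcal A(J,k)$ and $s=2+1/k$. Let $J'$ be the interval of points of $[0,1]$ at distance at least $1/(2k)$ from $[0,1]\setminus J$. By \eqref{eq:close}, $\sup|\hat F^+-F^+|\le6\delta$.

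Take an interval $U\subset J'$ of length $b\gg\delta$, and let $K\subset(0,\infty)$ be the corresponding interval of marks. The average of $g$ over $U$ is $F(K)/\{F(K)+F(-K)\}$. The vector $(\sqrt{F(K)},\sqrt{F(-K)})$ has length $\sqrt b$, and it moves by $O(\delta)$ when $F$ is replaced by $\hat F$. So this ratio changes by $O(\delta/\sqrt b)$. The new ratio is the average of $\hat g$ over an interval whose endpoints are within $6\delta$ of those of $U$. Since $\hat g$ is Lipschitz on $J$,
\[
\Big|\frac1b\int_U(\hat g-g)\Big|=O(\delta/\sqrt b).
\]

On three adjacent intervals of length $b$, the function $\hat g-g$ is within $O(b^s)$ of a quadratic. A quadratic is bounded there by a universal constant times the largest of its three absolute averages. Taking $b=\delta^{2/(2s+1)}$ gives
\[
\sup_{J'}|\hat g-g|=O(\epsilon),\qquad\epsilon=\delta^{2s/(2s+1)}=o(I^{-2/5}),
\]
where the last relation uses $s>2$.

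It follows that $|\hat p(y)-p(y)|=O(\epsilon)$ when $F^+(y)\in J'$, and that $\max\hat g=\tk+O(\epsilon)$. When $F^+(y)\notin J'$, both $p(y)$ and $\hat p(y)$ are at most $\tk-1/(2k)$ for large $I$. Such marks do not contribute to \eqref{eq:L}.

Corollary~\ref{cor:rates}(a) applies with $a=1/2$ or $a=1$. Thus $t=\tk-\kappa_I(d)\asymp I^{-1/(a+2)}$ and $\epsilon=o(t)$. Since $\theta$ is Lipschitz near $\tk$, the left side of \eqref{eq:L} is
\[
O\{I\epsilon^2\,\PP(G\ge\tk-2t)\}=O(I\epsilon^2t^a)=O(\epsilon^2/t^2)\to0 .
\]

\emph{Step 3: normal-type tails.} Let $F,\hat F\in\mathcal B(k)$. Put $\kappa=\kappa_I(d)$, $\ell(y_0)=\logit\kappa$ and $L=\sqrt{2\log I}$. We have $-\log h(y_0)\asymp y_0^2$ and $-\log(1-\kappa)=O(y_0)$. So \eqref{eq:tail} gives
\begin{equation}\label{eq:y0}
y_0\asymp L,\qquad I(1-\kappa)h(y_0)\asymp L^3 .
\end{equation}

We estimate $\ell$ at two points slightly below $y_0$, where there are many more pairs, and extrapolate. Let $b=A(\log L)/L$ for a large constant $A$. For $j=1,2$ put $y_j=y_0-jb$ and $K_j=[y_j,y_j+L^{-2}]$. On $K_j$,
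\[
f(-y)\ge(1-\kappa)h(y)\ge(1-\kappa)h(y_0)L^{c'A},
\]
where $c'>0$ does not depend on $A$. By \eqref{eq:y0}, we may choose $A$ so that $F(K_j)\ge F(-K_j)\ge L^{10}/I$ for large $I$.

Since $\delta^2\asymp L^6/I$, \eqref{eq:close} shows that $\log\{F(K_j)/F(-K_j)\}$ changes by $O(L^{-2})$ when $F$ is replaced by $\hat F$. The two log ratios are within $kL^{-2}$ of $\ell(y_j)$ and $\hat\ell(y_j)$ respectively. Thus $|\hat\ell(y_j)-\ell(y_j)|=O(L^{-2})$.

The derivative of $\hat\ell-\ell$ is $2k$-Lipschitz. Compare this function with its linear interpolant through $y_1$ and $y_2$. Using $b\ge1/L$, we obtain
\begin{equation}\label{eq:extra}
|\hat\ell(y)-\ell(y)|\le C(y-y_2)^2\qquad(y\ge y_1).
\end{equation}
As $b^2=o(1/L)$, it follows that at $y=y_0-1/L$ both $\ell$ and $\hat\ell$ lie in $(\logit\kappa-1,\logit\kappa)$ for large $I$. Both functions are bounded on $(0,k]$ and increasing afterwards. Hence only marks $y\ge y_0-1/L$ contribute to \eqref{eq:L}, and for those marks
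\[
|\theta(\hat p)-\theta(p)|\le C\sqrt{1-\kappa}\,|\hat\ell-\ell| .
\]
By \eqref{eq:y0} and \eqref{eq:extra}, the left side of \eqref{eq:L} is at most
\[
CI(1-\kappa)\int_{y_0-1/L}^\infty(y-y_2)^4h(y)\,dy
\le C'I(1-\kappa)h(y_0)\frac{b^4}{L}
=O\Big(\frac{\log^4L}{L^2}\Big)\to0 .\qed
\]

\subsection{Proof of Theorem~\ref{thm:sharp}}

Write $\PP_g$ and $D_I^g$ to show the alternative. For positive integers $K,I_0$ and rational $\alpha'>\alpha$, let
\[
\mathcal E=\big\{g\in\mathcal G:\ \PP_g\{D_I^g(\ks)\le K\}\ge\alpha'\ \text{for all }I\ge I_0\big\}.
\]
For fixed $I$, $\PP_g$ is continuous in total variation, and $D_I^g(\kappa)$ is continuous in $g$ uniformly in $\kappa$. The displayed probability is therefore upper semicontinuous, and $\mathcal E$ is closed in $\mathcal G$. By Baire's theorem it suffices to show that each of these countably many sets has empty interior.

Suppose instead that $\mathcal E$ contains a $C^2$ ball. We may take its centre $g_0$ to be an alternative at which $\ks$ is efficient. Let $\kappa_I=\kappa_I(d_I)$ and $C_I$ be as in \eqref{eq:unique} for $g_0$. Put
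\[
t=\tk-\kappa_I,\qquad c=-g_0''(u_0)/2,\qquad w=\sqrt{t/c},\qquad x=(u-u_0)/w .
\]
Then $Iwt^2\asymp1$, and $(g_0-\kappa_I)/t\to1-x^2$ uniformly for bounded $x$. For large $I$, the event $C_I$ depends only on the pairs with $|x|\le2$.

Let $\chi$ be smooth and compactly supported, with $\chi=1$ on $[-1,1]$. For constants $A>25$ and $R\ge5$, define
\[
g_I(u)=g_0(u)+tA(x-3)\chi(x/R).
\]
For large $I$, this function has the following properties.
\begin{enumerate}
\item On $|x|\le2$, $g_I\le\tk-At<\kappa_I$. Hence $\PP_{g_I}(C_I)\le\alpha$.
\item On $4\le x\le5$, $g_I\ge\kappa_I+(A-25)t$. So $D_I^{g_I}(\kappa_I)^2\ge Iwt^2(A-25)^2$. Fix $A$ so that this exceeds $K^2$.
\item The norm $\|g_I-g_0\|_{C^2}$ is $O(A/R)+o(1)$. Fix $R$ so that $g_I$ lies in the ball.
\item We have $I\int(g_I-g_0)^2=O(1)$, and $g_0$ is bounded away from $0$ and $1$. The likelihood ratios then have bounded second moments, so $\PP_{g_I}$ is contiguous to $\PP_{g_0}$.
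\end{enumerate}
By the fourth property, \eqref{eq:unique} also holds under $\PP_{g_I}$. The first two properties now give
\[
\PP_{g_I}\{D_I^{g_I}(\ks)\le K\}\le\PP_{g_I}(\ks\ge\kappa_I)\le\alpha+o(1).
\]
This contradicts $g_I\in\mathcal E$. \qed

\subsection{Proof of Corollary~\ref{cor:cov}}

The Hessian condition gives $\PP(G\ge\tk-t)\asymp t^{m/2}$. So \eqref{eq:sv} fails, and $t=\tk-\kappa_I(d)$ satisfies $It^{2+m/2}\asymp1$.

Consider i.i.d.\ data with bounded responses, a design density on $[0,1]^m$ bounded away from $0$ and $\infty$, and a regression function that is H\"older of order $s$. In this setting, spline least squares with suitably chosen order and dimension has uniform error $O_p(\epsilon)$, where $\epsilon=\{(\log n)/n\}^{s/(2s+m)}$ \cite{CC}; the rate is that of Stone \cite{S82}. Truncating the estimate to $[1/2,1]$ does not increase its error.

For $s>2$ we have $s/(2s+m)>2/(m+4)$, so $\epsilon=o(t)$. The left side of \eqref{eq:L} is then $O_p(I\epsilon^2t^{m/2})=O_p(\epsilon^2/t^2)=o_p(1)$. Theorem~\ref{thm:dich}(a) and Proposition~\ref{prop:transfer} complete the proof. \qed

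\end{document}
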